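# A short proof that the Ulam metric embeds into ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar and Krauthgamer proved that edit distance on permutations of length $n$ over an alphabet $\Sigma$ embeds into $\ell_1^{O(|\Sigma|^2)}$ with distortion $O(\log n)$. We give a short, self-contained proof of this theorem. It uses a small variant of their map, covers all permutations of length at most $n$ at once, and gives dimension $|\Sigma|^2$ and distortion at most $12(1+\ln n)$. The recursive part of their analysis is replaced by a single marking rule: rank the positions at random, and whenever an out-of-order pair has its top-ranked position at one end, discard the other end.

**Key words and phrases:** edit distance, Ulam metric, metric embedding, longest common subsequence, random ranks

## 1 Introduction

The *edit distance* $\mathrm{ED}(x,y)$ counts the insertions, deletions and substitutions in a shortest transformation of the string $x$ into the string $y$. Representing it approximately as an $\ell_1$ distance makes the sketching and search algorithms for $\ell_1$ available for strings. This paper revisits a basic case in which a good representation exists.

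**The Ulam metric.** Fix a finite alphabet $\Sigma$. As in [4], a *permutation* is a string in which no character is repeated. It need not use the whole alphabet, so two permutations may contain different characters. The permutations of length $n$, under edit distance, form the *Ulam metric* of dimension $n$.

**Embeddings.** A map $f$ from a metric space $(X,d)$ into $\ell_1$ has *distortion* at most $K$ if, for some $c>0$,
$$c\,d(x,y)\le \|f(x)-f(y)\|_1\le Kc\,d(x,y)\qquad\text{for all }x,y\in X .$$
Charikar and Krauthgamer [4, Theorem 2.1] embedded the Ulam metric with distortion $O(\log n)$. Andoni and Krauthgamer [2] later showed that distortion $\Omega(\log n/\log\log n)$ is necessary.

### 1.1 Results

Section 2 proves the theorem of [4], including its dimension bound, from first principles. The map has one coordinate for each ordered pair of characters $(a,b)$. Its value is the reciprocal of the length of the substring that starts with $a$ and ends with $b$, or $0$ if there is no such substring. The idea of using reciprocal distances as coordinates is due to [4]. Our contribution is the analysis.

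**Techniques.** The harder half of the theorem is to find a long common subsequence of two permutations whose images are close. The proof in [4] first reduces to permutations that have the same characters and whose length is a power of 2. It then halves a permutation recursively at random. An augmentation argument controls the longest increasing subsequence across each split, and a tail estimate bounds the number of levels at which an inverted pair is adjacent.

We need none of these steps. One random ranking of the positions determines which characters to discard. The rest form a common subsequence because order is transitive. The expected number discarded is read off from the coordinates, because a given position is top-ranked in an interval of length $\ell$ with probability $1/\ell$. A character missing from the other string is simply the case $\ell=1$.

The easier half also becomes shorter. Our coordinates are nonnegative and their sum depends only on the length of the string, which replaces the case analysis and telescoping sum of [4].

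**Applications.** In Section 3 we drop all substrings longer than $k+1$ from the map. The same proof shows that distances up to $k$ between permutations are then preserved within a factor $O(\log(k+1))$, whatever their length.

### 1.2 Related work

Charikar, Geri, Kim and Kuszmaul [3] gave another route to distortion $O(\log n)$, by a randomized embedding into Hamming space that also encodes an alignment. They split the string recursively at a min-hash pivot chosen from a central window, and must analyze how an edit affects this recursion. Our top-ranked position is a pivot of a similar kind. However, it appears only in the analysis of a fixed pair of strings, so its stability under edits never arises.

The ingredients of our marking rule are classical. A position between two inverted positions is inverted with one of them. This fact underlies the sortedness tests of Ergün et al. [6], and the tests based on 2-transitive-closure spanners surveyed in [8]. Related counts of inversions in windows estimate the distance to sortedness in Gopalan et al. [7], and lead to the embedding of the Ulam metric into a product of norms by Andoni, Indyk and Krauthgamer [1].

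The probability $1/\ell$ comes from the analysis of randomized quicksort and of the treaps of Seidel and Aragon [9]. In that language, our rule discards each position that conflicts with one of its treap ancestors. Chierichetti et al. [5] also obtain common subsequences from random ranks, in order to hash the Ulam *similarity*. The observation we add is that the treap ancestor probabilities are, up to a shift in the denominator, the coordinates of [4], so these ingredients prove the embedding theorem directly.

### 1.3 Notation

We write $|P|$ for the length of $P$ and $P[i]$ for its $i$th character. For $i\le j$, the *interval* $[i,j]$ is the set of positions $\{i,\dots,j\}$, and its *length* is $j-i+1$. Let $H_m=1+\frac12+\dots+\frac1m\le 1+\ln m$, and let $x_+=\max\{x,0\}$.

**Longest common subsequence and edit distance.** Let $\mathrm{LCS}(P,Q)$ be the maximum length of a common subsequence of $P$ and $Q$, and put
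$$\Delta(P,Q)=|P|+|Q|-2\,\mathrm{LCS}(P,Q).$$
We use the standard inequalities
$$\mathrm{ED}(P,Q)\le\Delta(P,Q)\le 2\,\mathrm{ED}(P,Q).\tag{1.1}$$
For the first, delete characters of $P$ down to a longest common subsequence, and then insert the remaining characters of $Q$. For the second, $d$ edits touch at most $d$ characters of each string, and the untouched characters form a common subsequence.

## 2 Embedding the Ulam metric

**Theorem 2.1.** *For every $n\ge1$, edit distance on the permutations of length at most $n$ over $\Sigma$ embeds into $\ell_1^{|\Sigma|^2}$ with distortion at most $12H_n$.*

For $(a,b)\in\Sigma^2$, including $a=b$, define
$$f(P)_{a,b}=\begin{cases}\dfrac1{j-i+1}&\text{if }a=P[i]\text{ and }b=P[j]\text{ with }i\le j,\\[2mm] 0&\text{otherwise.}\end{cases}$$
Together with (1.1), the next two lemmas give
$$\tfrac12\,\mathrm{ED}(P,Q)\le\|f(P)-f(Q)\|_1\le 6H_n\,\mathrm{ED}(P,Q),$$
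which proves the theorem.

**Lemma 2.2 (Expansion).** *If $P$ and $Q$ are permutations of length at most $n$, then $\|f(P)-f(Q)\|_1\le 3H_n\,\Delta(P,Q)$.*

*Proof.* A total of $\Delta(P,Q)$ deletions reduces $P$ and $Q$ to the same permutation. By the triangle inequality, it suffices to show that deleting a character $c$ from a permutation of length $m\le n$ moves its image by at most $3H_m$.

The coordinates involving $c$ drop to zero, a total decrease of at most $2H_m$. No other coordinate decreases, since the other characters keep their order and do not move apart. The sum of all coordinates is $H_1+\dots+H_m$ before the deletion, because the substrings ending at position $j$ contribute $H_j$. This sum therefore falls by exactly $H_m$. Hence the total increase is at most $2H_m-H_m$, and the image moves by at most $3H_m$. ∎

**Lemma 2.3 (Contraction).** *If $P$ and $Q$ are permutations, then $\Delta(P,Q)\le 2\,\|f(P)-f(Q)\|_1$.*

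*Proof.* Call an interval $[i,j]$ of positions of $P$ *good* if $P[i]$ and $P[j]$ both occur in $Q$, with $P[i]$ no later than $P[j]$. Otherwise call it *bad*. Thus $[i,j]$ is bad exactly when $f(Q)_{P[i],P[j]}=0$.

Rank the positions of $P$ in uniformly random order, and apply the following rule.

> Whenever the top-ranked position of a bad interval is one of its endpoints, mark the opposite endpoint. (A bad interval $[i,i]$ marks $i$.)

Every bad interval $[i,j]$ now has a marked endpoint. Indeed, its top-ranked position $p$ is also top-ranked in $[i,p]$ and in $[p,j]$. By transitivity, these two intervals cannot both be good. If $[i,p]$ is bad then $i$ is marked, and if $[p,j]$ is bad then $j$ is marked.

The unmarked positions therefore spell a subsequence of $Q$, so at least $|P|-\mathrm{LCS}(P,Q)$ positions are marked. On the other hand, a bad interval $[i,j]$ places at most one mark, and does so with probability at most $2/(j-i+1)$. Taking expectations,
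$$|P|-\mathrm{LCS}(P,Q)\;\le\sum_{[i,j]\text{ bad}}\frac{2}{j-i+1}\;\le\;2\sum_{a,b}\bigl(f(P)_{a,b}-f(Q)_{a,b}\bigr)_+ .\tag{2.1}$$
Adding the same inequality with $P$ and $Q$ exchanged proves the lemma. ∎

Theorem 2.1 is now proved. The constant in Lemma 2.3 is best possible: for $P=ab$ and $Q=ba$ we have $\Delta(P,Q)=2$ and $\|f(P)-f(Q)\|_1=1$.

**Remark.** The majority argument of [6, 7] can replace the random ranks, at the cost of a factor 2. Let $w(i)$ be the sum of the reciprocal lengths of the bad intervals that have $i$ as an endpoint. If $[i,j]$ is bad, then for each of its $j-i+1$ positions $p$, one of $[i,p]$ and $[p,j]$ is bad. Hence $w(i)+w(j)\ge1$. Marking the positions with $w\ge\frac12$ thus marks an endpoint of every bad interval. It uses at most $2\sum_i w(i)\le\sum_{[i,j]\text{ bad}}4/(j-i+1)$ marks.

## 3 Applications

The map $f$ is deterministic, and its $O(n^2)$ nonzero coordinates can be listed directly. It can therefore serve as the embedding behind the applications in [4, Section 3]. We record one further consequence of its analysis.

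### 3.1 Embedding small distances

For an integer $k\ge1$, define $f_k$ in the same way as $f$, except that substrings longer than $k+1$ receive the value $0$.

**Theorem 3.1.** *For every integer $k\ge1$ and all permutations $P,Q$,*
$$\tfrac12\min\{k,\mathrm{ED}(P,Q)\}\le\|f_k(P)-f_k(Q)\|_1\le 6H_{k+1}\,\mathrm{ED}(P,Q).$$

*Proof.* For the upper bound, delete one character from a permutation of length $m$, and let $h=H_{\min\{m,k+1\}}$. The coordinates involving this character decrease by at most $2h$ in total, no other coordinate decreases, and the sum of all coordinates falls by exactly $h$. So the image moves by at most $3h\le 3H_{k+1}$. The triangle inequality and (1.1) give the bound.

For the lower bound, keep the definition of bad intervals, but apply the marking rule only to those of length at most $k+1$. As before, each of these gets a marked endpoint.

Suppose fewer than $k$ positions are marked. Then any two successive unmarked positions bound an interval of length at most $k+1$, which must be good. The interval $[i,i]$ is also good for each unmarked $i$. So the unmarked positions spell a subsequence of $Q$.

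Every ranking therefore marks at least $\min\{k,|P|-\mathrm{LCS}(P,Q)\}$ positions. Taking expectations as in (2.1),
$$\min\{k,\,|P|-\mathrm{LCS}(P,Q)\}\le 2\sum_{a,b}\bigl(f_k(P)_{a,b}-f_k(Q)_{a,b}\bigr)_+ .$$
Add the symmetric inequality. The two left-hand sides sum to at least $\min\{k,\Delta(P,Q)\}$, and (1.1) finishes the proof. ∎

For $k\ge2$, the map $g=f_{k^2}/(6H_{k^2+1})$ thus satisfies
$$\Omega\bigl(\min\{k,\ \mathrm{ED}(P,Q)/\log k\}\bigr)\le\|g(P)-g(Q)\|_1\le\mathrm{ED}(P,Q).$$
This recovers, with a deterministic map, what [4, Theorem 3.6] gives for permutations by means of random anchors and sketches. That theorem also covers locally non-repetitive strings, which we do not treat.
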